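\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{\bf Open-loop equilibrium controls for nonlinear conditional mean-field equations: existence, uniqueness and a sharp range condition}
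\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time inconsistent control of stochastic differential equations (SDEs) whose coefficients depend nonlinearly on conditional expectations taken at the initial time. We assume that the diffusion is free of the control, the control set is compact and convex, and the Hamiltonian has a unique, Lipschitz minimizer. The data either satisfy Lipschitz and boundedness conditions or are linear quadratic. If the control enters the equilibrium state equation through the range of the diffusion matrix, then on every horizon and in every dimension there is exactly one open-loop equilibrium control, and it has a Lipschitz closed-loop representation. No ellipticity, monotonicity or convexity in the state is needed. For linear equilibrium state equations with constant coefficients and additive noise, the range condition is also necessary for uniqueness to hold in all such problems. In particular, hypoellipticity cannot replace it. Without the condition existence may fail too: we construct a smooth three-dimensional problem that has no open-loop equilibrium control.
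\end{abstract}

\section{Introduction}

Let $W(\cdot)$ be a $d$-dimensional Brownian motion on the canonical space $(\Omega,\cF,\Pp)$, let $\{\cF_t\}$ be its augmented filtration, and write $\E_t=\E[\,\cdot\,|\cF_t]$. For $d=1$, Wang \cite{Wang} studied the state equation
\begin{equation}\label{lin}
dX=\big[AX+\wt A\E_tX+Bu+\wt B\E_tu+b\big]ds+\big[CX+\wt C\E_tX+Du+\wt D\E_tu+\sigma\big]dW(s)
\end{equation}
on $[t,T]$, together with the cost
\begin{equation}\label{quad}
\begin{aligned}
\frac12\E_t\Big\{&\int_t^T\big[\langle QX,X\rangle+\langle\wt Q\E_tX,\E_tX\rangle+\langle Ru,u\rangle+\langle\wt R\E_tu,\E_tu\rangle\big]ds\\
&+\langle GX(T),X(T)\rangle+\langle\wt G\E_tX(T),\E_tX(T)\rangle\Big\}+\langle\gamma_1X(t)+\gamma_2,\E_tX(T)\rangle .
\end{aligned}
\end{equation}
Here the dynamics change with the initial time $t$, so controllers acting at different times disagree about the future state. Yong \cite{Yong17} had remarked that in this situation it was unclear how to define an open-loop equilibrium. The answer in \cite{Wang} is to let the equilibrium state $\sX$ follow the diagonal $t=s$ of \eqref{lin}. That paper characterizes equilibrium controls and describes their closed-loop representations by coupled Riccati equations. It also proves uniqueness when such a representation exists and a positivity condition holds. Existence itself is not established. Moreover, the method rests on the identity $\E_tX(s)=\E_t\sX(s)$, which is special to linear equations.

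We consider the nonlinear equation
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=b(t,s,Z(s))ds+\sigma(t,s,Z(s))dW(s),\quad s\in[t,T],\qquad X(t)=\xi,\\
&Z(s):=\big(\xi,\ X(s),\ \E_t\psi(X(s)),\ u(s),\ \E_tu(s)\big),
\end{aligned}\right.
\end{equation}
and the cost
\begin{equation}\label{cost}
J(u(\cdot);t,\xi)=\E_t\Big[\int_t^Tf(t,s,Z(s))ds+g(t,Z(T))\Big].
\end{equation}
The state is in $\R^n$ and the control is in a compact convex set $U\subset\R^m$. The map $\psi$ takes values in a separable Hilbert space $\mathbb H$, so infinitely many conditional moments may enter. We write $z=(\xi,x,\mu,u,\nu)$ for the variable in place of $Z$. Throughout, $\sigma$ and $g$ do not depend on $(u,\nu)$.

Put $\bar b(s,x,u):=b(s,s,x,x,\psi(x),u,u)$, and define $\bar\sigma(s,x)$ and $\bar f(s,x,u)$ in the same way. Following \cite{Wang}, the \emph{equilibrium state equation} is
\begin{equation}\label{eqstate}
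d\sX(s)=\bar b(s,\sX(s),u(s))ds+\bar\sigma(s,\sX(s))dW(s),\qquad \sX(0)=x.
\end{equation}
Many problems \eqref{state}--\eqref{cost} share the same equation \eqref{eqstate}. This suggests the following question.

\medskip
\noindent{\bf Problem (E).} Which property of \eqref{eqstate} guarantees exactly one open-loop equilibrium control, whatever the horizon, the cost, and the coefficients of \eqref{state} off the diagonal?
\medskip

Our answer is the \emph{range condition}
\begin{equation}\label{range}
\bar b(s,x,u)=b_0(s,x)+\bar\sigma(s,x)\beta(s,x,u),
\end{equation}
with $b_0$ Lipschitz and $\beta$ bounded and Lipschitz.

For state equations without conditional expectations, open-loop equilibria were introduced by Hu, Jin and Zhou \cite{HJZ12,HJZ17}. They reduced the problem to a flow of forward-backward SDEs and left its general solvability open. Conditions for equilibrium in nonlinear problems were given in \cite{DH,Alia}, and Hamaguchi \cite{Ham} solved such flows on short horizons. Under uniform ellipticity, global results are known for a single forward-backward SDE \cite{MPY,Del} and for closed-loop equilibria \cite{Yong12,LP}. Closed-loop equilibria with mean-field dynamics are treated in \cite{Yong17,MZ}. We are not aware of an earlier existence or uniqueness theorem for open-loop equilibria of the nonlinear equation \eqref{state}.

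All problems below satisfy the regularity hypothesis (H1) of Section 2, and the hypothesis (H2) that the Hamiltonian has a unique, Lipschitz minimizer. We prove the following.

\begin{itemize}
\item Under \eqref{range}, there is exactly one open-loop equilibrium control for every horizon and initial state. It is given by a Lipschitz feedback, which is the limit of a factorially convergent iteration (Theorems \ref{T-exist} and \ref{T-unique}). The matrix $\bar\sigma$ may have any rank, and no range condition is imposed off the diagonal.
\item Let \eqref{eqstate} be $d\sX=(\sA\sX+\sB u)ds+\Sigma\,dW$ with constant matrices, and let $0$ be interior to $U$. Then all problems with this equilibrium state equation have a unique equilibrium if and only if the range of $\sB$ lies in that of $\Sigma$ (Theorem \ref{T-sharp}). The matrix $\sA$ plays no role, so it does not help that the drift may spread the noise to all directions.
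\item Without \eqref{range}, there is a problem with $n=3$, $d=1$, additive noise and $C^\infty$ data that has no open-loop equilibrium control (Theorem \ref{T-none}).
\end{itemize}

Several ideas come from elsewhere. Removing a drift $\bar\sigma\beta$ by Girsanov's theorem is classical. See \cite{AM} for forward-backward SDEs, \cite{CL} for mean field games, and \cite{HP} for time inconsistent control in weak formulation. In our setting this transformation removes the control from \eqref{eqstate} but not from \eqref{state}, and it alters the conditional moments in \eqref{state}. Lemma \ref{L-key} controls both effects. For uniqueness we compare an arbitrary equilibrium with a feedback along its own trajectory, as in \cite{MPY,HJZ17,Wang}. Theorem \ref{T-sharp} exploits the weakness of integrated noise at small times, as does the counterexample of \cite{CdR} for SDEs with H\"older drift. Theorem \ref{T-none} is inspired by Tsirelson's equation \cite{Ts}.

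Section 2 contains the hypotheses and definitions. Section 3 derives the equilibrium condition and proves existence. Section 4 deals with uniqueness and with the necessity of the range condition. Section 5 gives the problem without equilibrium, and Section 6 some closing remarks.

\section{Preliminaries}

All coefficients are deterministic. Lipschitz conditions are uniform in $(t,s)\in[0,T]^2$, and $K$ denotes a constant that may change from line to line.

\medskip
\noindent{\bf (H1)} The set $U$ is compact and convex. The maps $b,\sigma,f,g,\psi$ are continuous, and they are differentiable in $(x,\mu)$. These derivatives are jointly continuous and Lipschitz in $z$. The maps $b,\sigma,\psi$ are Lipschitz in $z$. In addition, one of the following holds:

(a) $\sigma$ and the derivatives of $f,g$ in $(x,\mu)$ are bounded;

(b) $b,\sigma,\psi$ are affine in $z$, and $f,g$ are polynomials in $z$ of degree at most two.

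\medskip
\noindent{\bf (H2)} For all $(t,x,p)\in[0,T]\times\R^n\times\R^n$, the Hamiltonian
$$\cH(t,x,p,v):=\langle p,\bar b(t,x,v)\rangle+\bar f(t,x,v)$$
has a unique minimizer $v=\phi(t,x,p)$ in $U$, and $\phi$ is Lipschitz in $(x,p)$. In case (a) the Lipschitz property is required only for $p$ in bounded sets.

\medskip
\noindent{\bf (H3)} Condition \eqref{range} holds with measurable $b_0$ and $\beta$, where $b_0$ is Lipschitz in $x$, and $\beta$ is bounded and Lipschitz in $(x,u)$.

\medskip
Since $U$ is compact and the minimizer is unique, $\phi$ is continuous. Hypothesis (H2) holds, for instance, when the control enters $\bar b$ only through a term $\sB(t)v$ and $\bar f$ only through a positive definite quadratic form with continuous coefficients in $t$.

A \emph{control} is a progressively measurable process with values in $U$. Controls that agree $dt\otimes d\Pp$-a.e.\ are identified. The next two definitions are those of \cite{Wang}, adapted to constrained controls and nonlinear feedback.

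\begin{definition}
A control $u$, with $\sX$ given by \eqref{eqstate}, is an \emph{open-loop equilibrium control} for the initial state $x$ if, for every $t\in[0,T)$ and every $\cF_t$-measurable $U$-valued $v$,
$$\liminf_{\e\downarrow0}\frac{J(u^{v,\e};t,\sX(t))-J(u;t,\sX(t))}{\e}\ge0\quad\text{a.s.}$$
Here $u^{v,\e}$ equals $v$ on $[t,t+\e)$ and $u$ elsewhere.
\end{definition}

\begin{definition}
A \emph{Lipschitz feedback} is a continuous map $\alpha:[0,T]\times\R^n\to U$ that is Lipschitz in $x$. It is a \emph{closed-loop representation} if, for every initial state, the control $u=\alpha(\cdot,\sX)$ that it generates in \eqref{eqstate} is an open-loop equilibrium control.
\end{definition}

It is convenient to freeze the past. A \emph{scenario} $\fs=(\Pp,W,u)$ on $[t,T]$ consists of a filtered probability space, a Brownian motion $W$ on it, and a control $u$. For $x\in\R^n$, solve \eqref{state} in this scenario, with $\xi=x$ and with $\E$ in place of $\E_t$. Let $j(t,x;\fs)$ be the resulting cost. If $u$ is a control on the canonical space, fixing the path $\omega$ up to time $t$ gives a scenario $\fs^{t,\omega}(u)$ driven by the later increments of $W$, and
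\begin{equation}\label{freeze}
J(u;t,\xi)(\omega)=j\big(t,\xi(\omega);\fs^{t,\omega}(u)\big)\quad\text{a.s.}
\end{equation}
We always use this version of $J$.

Given $(t,x)$ and $\fs$, let $\Xi$ be the $\R^{n\times n}$-valued solution of the linearized equation
\begin{equation}\label{Xi}
d\Xi=\partial b\,ds+\sum_{i=1}^d\partial\sigma^i\,dW^i,\qquad\Xi(t)=I.
\end{equation}
Here $\sigma^i$ are the columns of $\sigma$, and for $\varphi=b,\sigma^i,f,g$ we write
$$\partial\varphi(s):=\varphi_x(t,s,Z(s))\Xi(s)+\varphi_\mu(t,s,Z(s))\Psi(s),\qquad\Psi(s):=\E[\psi_x(X(s))\Xi(s)].$$
The \emph{marginal cost} $\cY(t,x;\fs)\in\R^n$ is defined by
\begin{equation}\label{Y}
\cY(t,x;\fs)^\top:=\E\Big[\int_t^T\partial f(s)ds+\partial g(T)\Big].
\end{equation}
Equation \eqref{Xi} has bounded coefficients, so each moment of $\Xi$ is bounded uniformly in $(t,x,\fs)$. In case (a), $\cY$ is therefore bounded.

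\section{Existence of equilibrium controls}

\subsection{Two lemmas}

The first lemma computes the effect of a spike variation.

\begin{lemma}\label{L-spike}
Assume (H1). Fix $t<T$, $x\in\R^n$, a scenario $\fs=(\Pp,W,u)$ and $v,v_0\in U$. Suppose that, along some sequence $\e\downarrow0$,
\begin{equation}\label{leb}
\frac1\e\,\E\int_t^{t+\e}|u(s)-v_0|ds\to0.
\end{equation}
Put $\fs^\e=(\Pp,W,u^{v,\e})$ and $p=\cY(t,x;\fs)$. Then, along this sequence,
$$\frac{j(t,x;\fs^\e)-j(t,x;\fs)}\e\to\cH(t,x,p,v)-\cH(t,x,p,v_0).$$
\end{lemma}

\begin{proof}
Let $X^\e$ be the state in $\fs^\e$, and put $\Delta=X^\e-X$ and $c=\bar b(t,x,v)-\bar b(t,x,v_0)$. Since $U$ is bounded and $\sigma$ is free of the control, Gronwall's inequality gives $\sup_s|\Delta(s)|=O(\e)$ in every $L^q$, $q<\infty$.

On $[t,t+\e]$ both states tend to $x$, uniformly in $s$ and in every $L^q$. By \eqref{leb} and the boundedness of $U$, the drift part of $\Delta(t+\e)$ is $\e c+o(\e)$ in $L^2$. The martingale part is $O(\e^{3/2})$. As $\Xi(t+\e)\to I$, we get
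$$\Delta(t+\e)-\e\,\Xi(t+\e)c=o(\e)\quad\text{in }L^2.$$

On $[t+\e,T]$ the two controls agree. By Taylor's formula, $\Delta$ solves there the same linear equation as $\e\,\Xi c$, up to terms bounded by $K(|\Delta|^2+\E|\Delta|^2)$. These are $O(\e^2)$ in $L^2$. Hence $\Delta(s)-\e\,\Xi(s)c=o(\e)$ in $L^2$, uniformly for $s\ge t+\e$. A second use of Taylor's formula shows that the running cost on $[t+\e,T]$ and the terminal cost together change by $\e\langle p,c\rangle+o(\e)$.

In the running cost on $[t,t+\e]$, we may replace the state by $x$ and its moment by $\psi(x)$ with an error $o(\e)$, because $f_x$ and $f_\mu$ grow at most linearly. The resulting function of $(s,u,\nu)$ is uniformly continuous. By \eqref{leb}, this part of the cost changes by $\e[\bar f(t,x,v)-\bar f(t,x,v_0)]+o(\e)$. Adding the two contributions completes the proof.
\end{proof}

The second lemma shows that the marginal cost is stable when the control, the probability and the Brownian motion all change together.

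\begin{lemma}\label{L-key}
Assume (H1) and fix $c_0>0$. Let $\fs=(\Pp,W,u)$ be a scenario on $[t,T]$. On the same space, let $u'$ be a control and let $\theta$ be a progressively measurable $\R^d$-valued process with $|\theta|\le c_0$. Put
$$\rho(s)=\exp\Big(\int_t^s\theta^\top dW-\frac12\int_t^s|\theta|^2dr\Big),\qquad d\Pp'=\rho(T)d\Pp,\qquad W'=W-\int_t^\cdot\theta\,dr,$$
and $\fs'=(\Pp',W',u')$. Then for all $x,x'\in\R^n$,
$$|\cY(t,x;\fs)-\cY(t,x';\fs')|\le K\delta,\qquad\delta:=|x-x'|+\Big(\E\int_t^T\big(|u-u'|^8+|\theta|^8\big)ds\Big)^{1/8},$$
where $K$ depends only on $c_0$, $T$ and the data in (H1).
\end{lemma}

\begin{proof}
Primes refer to $(x',\fs')$, and $\|\cdot\|_q$ is the norm of $L^q(\Pp)$. In case (b), both $\Xi$ and the difference of the states started at $x$ and at $0$ solve linear equations in which the control does not occur. Hence
$$\cY(t,x;\fs)=L(t)x+\cY(t,0;\fs),$$
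where $L(\cdot)$ is bounded and independent of $\fs$. In that case we may therefore assume $x=x'=0$.

\emph{Step 1. Uniform bounds.} For each $q<\infty$, the following are bounded in $L^q(\Pp)$, uniformly in $s$, by a constant depending only on $q$, $c_0$, $T$ and the data:
\begin{equation}\label{bounds}
\Xi,\quad\Xi',\quad\sigma':=\sigma(t,s,Z'),\quad\psi(X')-\E'\psi(X'),\quad f_x,f_\mu,g_x,g_\mu\text{ along }Z\text{ and }Z'.
\end{equation}
All moments of $\rho(T)^{\pm1}$ are bounded, so it is enough to check each bound under the probability of the corresponding scenario. In case (b) these are the usual moment estimates, since $x=x'=0$. In case (a) only the fourth quantity needs an argument. Fix $u_0\in U$ and let $\chi$ solve
$$\dot\chi=b(t,s,x',\chi,\psi(\chi),u_0,u_0),\qquad\chi(t)=x'.$$
As $\sigma$ and $U$ are bounded, Gronwall's inequality bounds $X'-\chi$ in $L^q(\Pp')$ independently of $x'$. The claim follows because $\chi$ is deterministic and $\psi$ is Lipschitz.

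Next, $\|\rho(T)-1\|_2^2=\E\int_t^T\rho^2|\theta|^2ds\le K\delta^2$. So for every square integrable $\zeta$ and every constant $\zeta_0$,
\begin{equation}\label{tv}
|\E'\zeta-\E\zeta|=\big|\E[(\rho(T)-1)(\zeta-\zeta_0)]\big|\le K\delta\,\|\zeta-\zeta_0\|_2.
\end{equation}

\emph{Step 2. The states.} By \eqref{bounds} and \eqref{tv},
$$|\E\psi(X)-\E'\psi(X')|\le K\|X-X'\|_2+K\delta,\qquad|\E u-\E'u'|\le\E|u-u'|+K\delta.$$
When written in terms of $W$, the equation of $X'$ has the extra drift $-\sigma'\theta$. H\"older's inequality gives $\E\int_t^T|\sigma'\theta|^4ds\le K\delta^4$. The Burkholder and Gronwall inequalities then yield
\begin{equation}\label{dZ}
\sup_s\|X(s)-X'(s)\|_4\le K\delta,\qquad\E\int_t^T|Z-Z'|^4ds\le K\delta^4.
\end{equation}

\emph{Step 3. The linearized equations.} By \eqref{bounds}--\eqref{dZ}, we have $|\Psi-\Psi'|\le K\|\Xi-\Xi'\|_2+K\delta$. For $\varphi=b,\sigma^i$,
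\begin{equation}\label{dphi}
|\partial\varphi-\partial\varphi'|\le K\big(|\Xi-\Xi'|+|\Psi-\Psi'|\big)+K|Z-Z'|(1+|\Xi'|).
\end{equation}
The extra drift in the equation of $\Xi'$ is bounded by $K|\theta|(1+|\Xi'|)$. Both this drift and the last term of \eqref{dphi} have norm at most $K\delta$ in $L^2(ds\otimes d\Pp)$. By Gronwall's inequality,
$$\sup_s\big(\|\Xi(s)-\Xi'(s)\|_2+|\Psi(s)-\Psi'(s)|\big)\le K\delta.$$

\emph{Step 4. The marginal costs.} Inequality \eqref{dphi} also holds for $\varphi=f,g$, with the first $K$ replaced by $|\varphi_x|+|\varphi_\mu|$ evaluated along $Z$. For $g$, only the first three components of $Z-Z'$ enter. By \eqref{bounds} and the Cauchy--Schwarz inequality,
$$\E\int_t^T|\partial f-\partial f'|ds+\E|\partial g(T)-\partial g'(T)|\le K\delta.$$
It remains to apply \eqref{tv} to $\zeta=\int_t^T\partial f'ds+\partial g'(T)$, which is bounded in $L^2(\Pp)$.
\end{proof}

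\subsection{The equilibrium condition}

\begin{theorem}\label{T-char}
Assume (H1) and (H2). Let $u$ be a control and let $\sX$ solve \eqref{eqstate}. For $t\in[0,T)$ consider the condition
\begin{equation}\label{foc}
u(t,\omega)=\phi\Big(t,\sX(t,\omega),\cY\big(t,\sX(t,\omega);\fs^{t,\omega}(u)\big)\Big)\quad\text{for a.e. }\omega.
\end{equation}
If $u$ is an open-loop equilibrium control, then \eqref{foc} holds for almost every $t$. Conversely, if $u$ has continuous paths and \eqref{foc} holds for every $t$, then $u$ is an open-loop equilibrium control.
\end{theorem}

\begin{proof}
Let $u$ be an equilibrium. By Lebesgue's differentiation theorem,
$$\frac1\e\,\E\int_t^{t+\e}|u(s)-u(t)|ds\to0\quad\text{for almost every }t.$$
Fix such a $t$. Along a deterministic subsequence, the same limit holds a.s.\ with $\E_t$ in place of $\E$. So for a.e.\ $\omega$, Lemma \ref{L-spike} applies to $\fs^{t,\omega}(u)$ with $v_0=u(t,\omega)$. Let $v$ run through a countable dense subset of $U$. By \eqref{freeze} and the equilibrium property, $u(t,\omega)$ minimizes the Hamiltonian, which is \eqref{foc}.

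Conversely, let $u$ be continuous and fix $t$. By bounded convergence, for a.e.\ $\omega$ condition \eqref{leb} holds in $\fs^{t,\omega}(u)$ along every sequence, with $v_0=u(t,\omega)$. By Lemma \ref{L-spike} the difference quotient converges a.s., and by \eqref{foc} its limit is nonnegative.
\end{proof}

\subsection{Equilibrium controls with closed-loop representations}

Let $\alpha$ be a Lipschitz feedback. Solve \eqref{eqstate} from $(t,x)$ with $u=\alpha(\cdot,\sX)$, and let $\cY^\alpha(t,x)$ be the marginal cost of this scenario. The triple $(\sX,X,\Xi)$ is obtained by solving three Lipschitz equations in succession. Hence its law, and so $\cY^\alpha(t,x)$, does not depend on the probability space. Define
$$(\cT\alpha)(t,x):=\phi\big(t,x,\cY^\alpha(t,x)\big).$$

\begin{theorem}\label{T-exist}
Assume (H1)--(H3), and let $T>0$ be arbitrary. Then $\cT$ has a fixed point $\alpha^*$ among Lipschitz feedbacks, and $\alpha^*$ is a closed-loop representation. In particular, every initial state has an open-loop equilibrium control. Moreover, there is a constant $K_0$ such that, for every constant feedback $\alpha_0$,
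\begin{equation}\label{rate}
\|\cT^k\alpha_0-\alpha^*\|_\infty\le\Big(\frac{(K_0T)^k}{k!}\Big)^{1/8}\operatorname{diam}U,\qquad k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $\alpha,\alpha'$ be Lipschitz feedbacks and let $x,x'\in\R^n$. Take a Brownian motion $W^0$ under a probability $\Pp^0$. Let $S,S'$ solve the uncontrolled equation
$$dS=b_0(s,S)ds+\bar\sigma(s,S)dW^0$$
from $(t,x)$ and $(t,x')$. Put
$$u=\alpha(\cdot,S),\qquad u'=\alpha'(\cdot,S'),\qquad\theta=\beta(\cdot,S',u')-\beta(\cdot,S,u).$$
Let $\Pp$ be the Girsanov measure under which $W=W^0-\int_t^\cdot\beta(s,S,u)ds$ is a Brownian motion. Define $\Pp'$ and $W'$ from $\theta$ as in Lemma \ref{L-key}, with $c_0=1+2\|\beta\|_\infty$. Then $W'=W^0-\int_t^\cdot\beta(s,S',u')ds$.

By \eqref{range}, $S$ solves \eqref{eqstate} with feedback $\alpha$ and noise $W$, and $S'$ solves it with feedback $\alpha'$ and noise $W'$. So the two marginal costs in Lemma \ref{L-key} are $\cY^\alpha(t,x)$ and $\cY^{\alpha'}(t,x')$.

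The processes $S,S'$ do not depend on the feedbacks, and the moments of $d\Pp/d\Pp^0$ are bounded in terms of $\|\beta\|_\infty$ and $T$. Therefore
$$\E\sup_s|S(s)-S'(s)|^8\le K|x-x'|^8,$$
with $K$ independent of $\alpha$ and $\alpha'$. We also have
$$|u-u'|\le\Lip(\alpha(s,\cdot))\,|S-S'|+\|\alpha(s,\cdot)-\alpha'(s,\cdot)\|_\infty,\qquad|\theta|\le K\big(|S-S'|+|u-u'|\big).$$
Lemma \ref{L-key} and (H2) now give a constant $K_0$, independent of the feedbacks, such that
\begin{equation}\label{main}
\begin{aligned}
|\cT\alpha(t,x)-\cT\alpha'(t,x')|^8\le{}&K_0|x-x'|^8\Big(1+\int_t^T\Lip(\alpha(s,\cdot))^8ds\Big)\\
&+K_0\int_t^T\|\alpha(s,\cdot)-\alpha'(s,\cdot)\|_\infty^8ds.
\end{aligned}
\end{equation}

Let $\mathbb A$ be the set of Lipschitz feedbacks with $\Lip(\alpha(t,\cdot))^8\le K_0e^{K_0(T-t)}$ for all $t$. It is complete for the uniform distance. If $\alpha\in\mathbb A$, then \eqref{main} with $\alpha'=\alpha$ shows that $\cT\alpha$ obeys the same Lipschitz bound. For fixed $x$, extend $(\sX,X,\Xi)$ to the left of $t$ by its initial value. Since the coefficients are continuous, the usual stability estimates show that this triple depends continuously on $t$ in every $L^q$. Hence $\cT\alpha$ is continuous, and $\cT$ maps $\mathbb A$ into itself.

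Iterating \eqref{main} with $x=x'$ gives
$$\|\cT^k\alpha-\cT^k\alpha'\|_\infty^8\le\frac{(K_0T)^k}{k!}\|\alpha-\alpha'\|_\infty^8.$$
So $\cT$ has a fixed point $\alpha^*\in\mathbb A$, and \eqref{rate} holds.

Finally, as $\alpha^*$ is Lipschitz, equation \eqref{eqstate} with $u=\alpha^*(\cdot,\sX)$ has a strong solution on the original space, and $u$ is continuous. By the flow property, the marginal cost in \eqref{foc} equals $\cY^{\alpha^*}(t,\sX(t))$ a.s. Thus \eqref{foc} holds for every $t$, and Theorem \ref{T-char} applies.
\end{proof}

\begin{remark}
If the two closed-loop systems were driven by the same Brownian motion, the bound on their distance would be exponential in $\int\Lip(\alpha)ds$. The resulting inequality closes only on short horizons. The range condition lets us move the feedback into the probability, and this makes \eqref{main} linear in $\Lip(\alpha)^8$.
\end{remark}

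\section{Uniqueness and the range condition}

\subsection{Sufficiency}

\begin{theorem}\label{T-unique}
Assume (H1)--(H3). For every $T>0$ and every initial state, the control generated by $\alpha^*$ is the only open-loop equilibrium control.
\end{theorem}

\begin{proof}
Let $u$ be any equilibrium, with state $\sX$. Put
$$u'=\alpha^*(\cdot,\sX),\qquad\theta=\beta(\cdot,\sX,u')-\beta(\cdot,\sX,u).$$
Fix $t$ such that \eqref{foc} holds, and freeze the path up to $t$. In the scenario $\fs^{t,\omega}(u)$, form $\fs'=(\Pp',W',u')$ as in Lemma \ref{L-key}. By \eqref{range},
$$d\sX=\bar b(s,\sX,\alpha^*(s,\sX))ds+\bar\sigma(s,\sX)dW',\qquad s\in[t,T].$$
So the marginal cost of $\fs'$ is $\cY^{\alpha^*}(t,\sX(t))$. Since $\alpha^*=\cT\alpha^*$, we have $u'(t)=\phi(t,\sX(t),\cY(t,\sX(t);\fs'))$. Comparing this with \eqref{foc}, and using Lemma \ref{L-key} and $|\theta|\le K|u-u'|$, we get
$$|u(t)-u'(t)|^8\le K\,\E_t\int_t^T|u(s)-u'(s)|^8ds\quad\text{a.s., for a.e. }t.$$
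After taking expectations, Gronwall's inequality gives $u=u'$. Hence $\sX$ solves the closed-loop equation of $\alpha^*$, whose solution is unique.
\end{proof}

For the linear quadratic problem we obtain the following result, in which no Riccati equation has to be solved.

\begin{corollary}\label{C-LQ}
Consider \eqref{lin}--\eqref{quad} with continuous deterministic coefficients, controls in a compact convex set, and the diffusion term $\sum_{i=1}^d(C_iX+\wt C_i\E_tX+\sigma_i)dW^i$. Assume that $R+\wt R$ is positive definite. Assume also that, for some index set $I_0$ and some bounded measurable $\R^m$-valued functions $k_i$,
$$C_i+\wt C_i=0\quad(i\in I_0),\qquad B+\wt B=\sum_{i\in I_0}\sigma_ik_i^\top.$$
Then for all $T$, $Q,\wt Q,G,\wt G,\gamma_1,\gamma_2$ and all initial states there is exactly one open-loop equilibrium control. It has a Lipschitz closed-loop representation.
\end{corollary}

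\begin{proof}
Hypothesis (H1)(b) holds. The minimizer $\phi$ is the projection of $-(R+\wt R)^{-1}(B+\wt B)^\top p$ onto $U$ for the inner product given by $R+\wt R$, so (H2) holds. For (H3), take $\beta^i=k_i^\top u$ if $i\in I_0$ and $\beta^i=0$ otherwise.
\end{proof}

\begin{remark}
The compactness of $U$ cannot be dropped. Take $T=1$, $dX=u\,ds+dW$, $X(0)=0$, and the cost $\frac12\E_t\int_t^1u^2ds-\frac12(\E_tX(1))^2$. For unconstrained square integrable controls, the first-order condition of \cite[Theorem 3.1]{Wang} reads $u(t)=\E_tX(1)$. Then $u$ is a square integrable martingale and $X(t)=tu(t)$. This forces $t\,du=dW$, which is impossible. With $U=[-N,N]$ there is exactly one equilibrium for every $N$, by Corollary \ref{C-LQ}. This is so although every constant control in $U$ is optimal at time $0$.
\end{remark}

\subsection{Necessity}

We now fix constant matrices $\sA,\sB,\Sigma$ and a compact convex set $U$ with $0$ in its interior. Let $\mathscr P_T$ be the class of problems \eqref{state}--\eqref{cost} on $[0,T]$ that satisfy (H1) and (H2), and whose equilibrium state equation is
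\begin{equation}\label{linstate}
d\sX=(\sA\sX+\sB u)ds+\Sigma\,dW.
\end{equation}

For the rest of the paper, $\kappa$ is a smooth nondecreasing function with $\kappa(r)=0$ for $|r|\le1$ and $\kappa(r)=r$ for $|r|\ge2$. Taylor's formula for the nonnegative function $\kappa'$ gives Glaeser's inequality
\begin{equation}\label{glaeser}
(\kappa'')^2\le2\|\kappa'''\|_\infty\,\kappa'.
\end{equation}

\begin{theorem}\label{T-sharp}
For each $T>0$ the following are equivalent.

{\rm(i)} The range of $\sB$ is contained in the range of $\Sigma$.

{\rm(ii)} Every problem in $\mathscr P_T$ has exactly one open-loop equilibrium control for each initial state, and has a Lipschitz closed-loop representation.

{\rm(iii)} Every problem in $\mathscr P_T$ has at most one open-loop equilibrium control for the initial state $0$.

\noindent If {\rm(i)} fails, some problem in $\mathscr P_T$ has a continuum of equilibria for the initial state $0$.
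\end{theorem}

\begin{proof}
If (i) holds, then (H3) holds with $\beta=\Sigma^\dagger\sB u$, where $\Sigma^\dagger$ is the pseudo-inverse. So (ii) follows from Theorems \ref{T-exist} and \ref{T-unique}. Clearly (ii) implies (iii). It remains to prove the last assertion.

\emph{Step 1. A scalar coordinate with vanishing noise.} Choose $\ell\in\R^n$ with $\Sigma^\top\ell=0$ and $\sB^\top\ell\ne0$. Put
$$\ell(t)=\exp(-t\sA^\top)\ell,\qquad e(t)=\sB^\top\ell(t),\qquad c(t)=\Sigma^\top\ell(t).$$
Then $y(t):=\langle\ell(t),\sX(t)\rangle$ satisfies
\begin{equation}\label{y}
dy=\langle e,u\rangle dt+c^\top dW,\qquad y(0)=0,\qquad\text{and}\qquad|c(t)|\le Kt.
\end{equation}
Let $T_0\in(0,T)$ be so small that $|e(t)|\ge|e(0)|/2$ on $[0,T_0]$. The constants $K$ below do not depend on $T_0$.

\emph{Step 2. The cost.} Put $\lambda=T_0^{3/2}$ and $\tau(t)=1-(1-t/T_0)_+^2$, and define
$$F(t,\mu)=\tau(t)\mu+(1-\tau(t))\,\lambda\kappa(\mu/\lambda),\qquad a(t,\mu)=F_t+\frac{|c(t)|^2F_{\mu\mu}}{2F_\mu^2}.$$
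The last term is taken to be $0$ at $t=0$. For $t\ge T_0$ we have $F=\mu$ and $a=0$. On $[0,T_0]$ we have $\tau\ge t/T_0$, and together with \eqref{glaeser} this gives
$$F_\mu\ge\tau,\qquad|c|\le KT_0\tau,\qquad F_{\mu\mu}^2\le\frac{KF_\mu}{\lambda^2},\qquad|F_{\mu\mu\mu}|\le\frac K{\lambda^2},\qquad|F_t|\le\frac{K\lambda}{T_0}.$$
So the second term of $a$ is at most $KT_0^2\sqrt\tau/\lambda$ in absolute value. Hence $a$ is continuous and $|a|\le K\sqrt{T_0}$. The same bounds show that
$$a_\mu=F_{t\mu}+\frac{|c|^2}2\Big(\frac{F_{\mu\mu\mu}}{F_\mu^2}-\frac{2F_{\mu\mu}^2}{F_\mu^3}\Big)$$
is bounded. Let $\hat a=a/|e|^2$ on $[0,T_0]$ and $\hat a=0$ afterwards. Fix $T_0$ so small that $\hat a(t,\mu)e(t)\in U$ for all $(t,\mu)$.

Take \eqref{linstate} itself as the state equation \eqref{state}, and let
$$J(u;t,\xi)=\frac12\E_t\int_t^T|u|^2ds-\int_0^{\E_t\langle\ell(T),X(T)\rangle}\hat a(t,r)dr.$$
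This problem satisfies (H1)(a) and (H2). Here $\Xi(T)=\exp((T-t)\sA)$, so the marginal cost is $-\hat a(t,\E_ty(T))\ell(t)$. Condition \eqref{foc} becomes
\begin{equation}\label{foc2}
u(t)=\hat a\big(t,\E_ty(T)\big)e(t).
\end{equation}

\emph{Step 3. The equilibria.} For $|\mu_0|<\lambda$ consider
$$d\mu=\frac{c(t)^\top dW}{F_\mu(t,\mu)},\qquad\mu(0)=\mu_0.$$
The coefficient is bounded. It does not depend on $\mu$ while $|\mu|\le\lambda$, so the solution is explicit up to its exit time from $(-\lambda,\lambda)$, which is a.s.\ positive. On every interval $[t_1,T]$ with $t_1>0$ the coefficient is Lipschitz in $\mu$. Hence the solution extends to a strong solution on $[0,T]$, and this solution is a martingale.

Put $u(t)=\hat a(t,\mu(t))e(t)$, which is a continuous control. By It\^o's formula,
$$dF(t,\mu(t))=a(t,\mu(t))dt+c^\top dW,\qquad F(0,\mu_0)=0.$$
Comparison with \eqref{y} gives $y(t)=F(t,\mu(t))$. In particular $y(T)=\mu(T)$, so $\E_ty(T)=\mu(t)$ and \eqref{foc2} holds for every $t$. By Theorem \ref{T-char}, $u$ is an equilibrium. Since $\E y(T)=\mu_0$, different values of $\mu_0$ give different equilibria.
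\end{proof}

\begin{remark}
Compare the two systems
$$\left\{\begin{aligned}d\sX_1&=\sX_2\,ds,\\ d\sX_2&=u\,ds+dW,\end{aligned}\right.\qquad\qquad
\left\{\begin{aligned}d\sX_1&=(\sX_2+u)ds,\\ d\sX_2&=dW.\end{aligned}\right.$$
For $u=0$ they coincide and have a smooth positive transition density. For the first, every problem in $\mathscr P_T$ has a unique equilibrium. For the second, this fails on every horizon.
\end{remark}

\section{A problem without equilibrium controls}

One might expect compactness and convexity of $U$ to give existence by a fixed point theorem, even when \eqref{range} fails. We show that they do not. Let $T=1$ and $d=1$, and consider the state $(y,w)\in\R^2\times\R$ with
\begin{equation}\label{ex}
dy=u\,ds,\qquad dw=dW,\qquad(y(0),w(0))=0.
\end{equation}

\begin{theorem}\label{T-none}
There are $C^\infty$ functions $a_1,a_2$ on $[0,1]\times\R^2\times\R\times\R$, bounded together with all their derivatives, with the following property. If $U\subset\R^2$ is a sufficiently large closed ball centered at $0$, then the problem \eqref{ex} with cost
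$$\frac12\E_t\int_t^1|u|^2ds-\sum_{i=1}^2\int_0^{\E_ty_i(1)}a_i\big(t,y(t),w(t),r\big)dr$$
satisfies (H1)(a) and (H2), and has no open-loop equilibrium control.
\end{theorem}

\begin{proof}
For any such $a_1,a_2$, hypotheses (H1)(a) and (H2) are clear. Write $a(t,y,w,\mu)$ for the vector with components $a_i(t,y,w,\mu_i)$, and let $U$ contain its range. By Theorem \ref{T-char}, an equilibrium yields an adapted solution of
\begin{equation}\label{fb}
\dot y(t)=a\big(t,y(t),W(t),\mu(t)\big),\qquad y(0)=0,\qquad\mu(t)=\E_ty(1).
\end{equation}
We construct $a$ so that \eqref{fb} has no such solution. The two components of $\mu$ will move in turn, each with a volatility that depends very sensitively on the other.

\emph{Step 1. Scales.} For $k\ge0$ put
$$t_k=16^{-k},\qquad I_k=[t_{k+1},t_k],\qquad r_k=2^{-k},\qquad d_k=20r_k.$$
Let $\vartheta_k,\chi_k:I_k\to[0,1]$ be smooth. We require $\vartheta_k=0$ on the first half of $I_k$ and $\vartheta_k=1$ near $t_k$. We require $\chi_k$ to be not identically zero and supported in the interior of the first half. Put
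$$s_k^2=\int_{I_k}\chi_k^2dt,\qquad N_k=\frac{2\cdot4^{k+1}}{s_{k+1}},\qquad h(\cdot)=2+\cos(\cdot).$$
Choose $\eta\in C_c^\infty((-20,20)\times\R)$ with $|\partial_q\eta|\le1/6$ and with $\eta(q,w)=w$ for $|q|\le4$, $|w|\le1$. Put
$$\eta_k(q,w)=r_k\eta(q/r_k,w/r_k),\qquad\pi_k(q)=q-d_k\kappa(q/d_k).$$

Let $1=\lambda_{-2}=\lambda_{-1}>\lambda_0>\lambda_1>\dots>0$ be numbers to be chosen. Define
$$\Lambda_{-2}(q)=\Lambda_{-1}(q)=q,\qquad\Lambda_k=\Lambda_{k-2}-(\lambda_{k-2}-\lambda_k)\pi_k.$$
The function $\pi_k$ is supported in $[-2d_k,2d_k]$, and by induction $\Lambda_{k-2}(q)=\lambda_{k-2}q$ on that interval. Therefore
\begin{equation}\label{Lam}
\Lambda_k'\ge\lambda_k,\qquad\Lambda_k(q)=\lambda_kq\ \text{ for }|q|\le d_k,\qquad\Lambda_k(q)=\Lambda_{k-2}(q)\ \text{ for }|q|\ge2d_k.
\end{equation}

\emph{Step 2. The coefficient $a$.} Let $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. On $I_k$ write $i=i(k)$, $j=i(k+1)$ and $h_k=h(N_ky_j/\lambda_{k-1})$. Define $M(t,y,w)\in\R^2$ for $t\in I_k$ by
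\begin{equation}\label{M}
M_j=\Lambda_{k-1}^{-1}(y_j),\qquad M_i=q+\chi_k(t)h_k\eta_k(q,w),
\end{equation}
where $q$ solves $y_i=(1-\vartheta_k(t))\Lambda_k(q)+\vartheta_k(t)\Lambda_{k-2}(q)$. The formulas on neighboring intervals agree near the common endpoint. So $M$ is smooth for $t>0$, its derivatives are bounded for $t\ge t_k$ with $k$ fixed, and $M(1,y,w)=y$.

For $t\in I_k$ put $a_j=0$ and
\begin{equation}\label{a}
a_i(t,y,w,r)=(\lambda_{k-2}-\lambda_k)\dot\vartheta_k\,\pi_k(r)-\lambda_kh_k\,\frac{\dot\chi_k\eta_k+\frac12\chi_k\partial_w^2\eta_k}{1+\chi_kh_k\partial_q\eta_k}(q,w).
\end{equation}
In \eqref{a}, $q$ is the solution of $r=q+\chi_kh_k\eta_k(q,w)$. It is unique and smooth because $|\chi_kh_k\partial_q\eta_k|\le1/2$. We claim that
\begin{equation}\label{pde}
M_t+M_y\,a(t,y,w,M)+\tfrac12M_{ww}=0,\qquad t>0.
\end{equation}
For the component $M_j$ this is clear. On the second half of $I_k$ we have $M_i=q$, and the relation defining $q$ gives $q_t=-(\lambda_{k-2}-\lambda_k)\dot\vartheta_k\pi_k(q)\,q_{y_i}$. On the first half, $q=\Lambda_k^{-1}(y_i)$ does not depend on $t$. There $\partial_{y_i}M_i=(1+\chi_kh_k\partial_q\eta_k)/\lambda_k$ on the support of $\eta_k$, by \eqref{Lam}. In both cases \eqref{pde} follows from \eqref{a}.

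For $t\in I_k$, the $C^k$ norm of \eqref{a} in $(t,y,w,r)$ is at most $C_k\lambda_{k-2}+C_k'\lambda_k$. Here $C_k$ depends only on $k$, and $C_k'$ depends only on $k$ and $\lambda_{k-1}$. We choose the $\lambda_k$ successively so that $(C_{k+2}+C_k')\lambda_k\le2^{-k}$. The function $a$ vanishes near the endpoints of each $I_k$. Extended by zero to $t=0$, it is therefore $C^\infty$ and bounded with all its derivatives.

\emph{Step 3. A recursion.} Suppose that $(y,\mu)$ is an adapted solution of \eqref{fb}. For $t>0$, It\^o's formula and \eqref{pde} give
$$\mu(t)-M(t,y(t),W(t))=\E_t\int_t^1M_y\big[a(s,y,W,\mu)-a(s,y,W,M)\big]ds.$$
By Gronwall's inequality on each $[t_k,1]$, we get $\mu(t)=M(t,y(t),W(t))$ for $t>0$. Hence on $I_k$,
\begin{equation}\label{dmu}
d\mu_j=0,\qquad d\mu_i=\chi_kh_k\,\partial_w\eta_k(q,W)\,dW.
\end{equation}

We claim that $\mu(0)=0$. Suppose $\mu_i(0)\ne0$, and let $k\to\infty$ with $i(k)=i$ in the identity $y_i(t_{k+1})=\Lambda_k(\mu_i(t_{k+1}))$. By \eqref{Lam}, near $\mu_i(0)$ these maps eventually equal one fixed $\Lambda_{k'}$. We obtain $\Lambda_{k'}(\mu_i(0))=0$, which contradicts \eqref{Lam}.

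The volatility in \eqref{dmu} is bounded uniformly in $k$. So Doob's inequality gives
$$\Pp(\mathcal E_k^c)\le Kt_k/r_k^2=K4^{-k},\qquad\mathcal E_k:=\Big\{\sup_{t\le t_k}\big(|W(t)|+|\mu(t)|\big)\le r_k\Big\}.$$
On $\mathcal E_k$ and for $t\in I_k$, we have $y_j=\lambda_{k-1}\mu_j$. We also have $q=\mu_i-\chi_kh_kW$, since this number lies in $[-4r_k,4r_k]$ and hence solves $\mu_i=q+\chi_kh_k\eta_k(q,W)$. Thus $\partial_w\eta_k(q,W)=1$. Put
$$V_k=\mu_{i(k)}(t_k),\qquad H_k=h(N_kV_{k+1}),\qquad\Gamma_k=\int_{I_k}\chi_k\,dW.$$
From \eqref{dmu} we conclude that
\begin{equation}\label{rec}
V_k=V_{k+2}+H_k\Gamma_k\quad\text{a.s. on }\mathcal E_k.
\end{equation}

\emph{Step 4. Resampling the initial noise.} For $l\ge1$, let $W'$ be a Brownian motion that is independent of $W$ on $[0,t_l]$ and has the same increments as $W$ afterwards. All the objects above are functionals of $W$. A prime now denotes the same functional of $W'$. The $\sigma$-fields $\mathcal G_l$ generated by the increments after $t_l$ increase to $\cF_1$, up to null sets. So for each fixed $k$,
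\begin{equation}\label{conv}
\E|H_k-H_k'|^2=2\,\E\big|H_k-\E[H_k|\mathcal G_l]\big|^2\to0\qquad(l\to\infty).
\end{equation}

For $k<l$ let $\mathcal B_k=\{|H_k-H_k'|\ge4^{-k}\}$ and
$$S_k^\pm=\frac{N_k}2\Big[(V_{k+3}+H_{k+1}\Gamma_{k+1})\pm(V'_{k+3}+H'_{k+1}\Gamma'_{k+1})\Big].$$
By \eqref{rec},
$$|H_k-H_k'|=2\,|\sin S_k^+|\,|\sin S_k^-|\quad\text{on }\mathcal E_{k+1}\cap\mathcal E'_{k+1}.$$
Given both paths up to time $t_{k+2}$, the variables $S_k^\pm$ are Gaussian. If $k=l-1$, then $\Gamma_{k+1}$ and $\Gamma'_{k+1}$ are independent, and both standard deviations are at least $N_ks_{k+1}/2\ge1$. If $k\le l-2$, then $\Gamma_{k+1}=\Gamma'_{k+1}$. The standard deviations are then $4^{k+1}|H_{k+1}\pm H'_{k+1}|$, and both are at least $1$ on $\mathcal B_{k+1}$.

If $S$ is Gaussian with standard deviation at least $1$, its density modulo $\pi$ is bounded by an absolute constant. Hence $\Pp(|\sin S|<2^{-k})\le K2^{-k}$. It follows that
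$$\Pp(\mathcal B_{l-1}^c)\le K2^{-l},\qquad\Pp(\mathcal B_k^c\cap\mathcal B_{k+1})\le K2^{-k}\quad(k\le l-2),$$
with $K$ independent of $k$ and $l$. Summing these bounds, we find $k_0$ such that $\Pp(\mathcal B_{k_0})\ge1/2$ for all $l>k_0$. This contradicts \eqref{conv}.
\end{proof}

\begin{remark}
System \eqref{fb} is a Markovian forward-backward SDE with a constant diffusion matrix, a smooth bounded drift and a linear terminal condition. The proof shows that it has no solution adapted to the Brownian filtration. In Tsirelson's equation \cite{Ts} the sensitivity to the remote past is built into a discontinuous, path-dependent drift. Here the coefficients are smooth, and the sensitivity arises from the coupling with the terminal condition.
\end{remark}

\section{Concluding remarks}

Under (H1) and (H2), one condition on the equilibrium state equation of \cite{Wang} gives existence, uniqueness and a closed-loop representation on every horizon. Off the diagonal, the conditional mean-field terms need nothing beyond the regularity in (H1). For linear equilibrium state equations with constant coefficients and additive noise, the condition is also necessary for uniqueness throughout the class. An individual problem may of course have a unique equilibrium without it.

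Our results do not cover the controlled diffusions, unbounded controls and random inhomogeneous terms allowed in \cite{Wang}. Two further questions remain open. One is the exact criterion for uniqueness when $\bar\sigma$ depends on the state and its columns do not commute. The other is the exact criterion for existence alone, since Theorem \ref{T-none} uses two control directions outside the range of the noise.

\end{document}
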